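# How Much Label Corruption Can Self-paced Learning Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of self-paced learning (SPL) is usually attributed to its non-convex latent loss. We determine how far this robustness can be improved in linear regression with Gaussian features and feature-dependent label corruption. At the population level, we find the exact best worst-case error over all base losses, regularizers and paces. One corruption defeats all of them at once, and a convex latent objective attains the bound. Without a prior, the breakdown point is 0.239…, the same as for least absolute deviations. When outliers arrive in known blocks of $m$ samples, the best loss prior raises it to exactly $\Pr(\chi_m^2>\operatorname{med}\chi_{m+1}^2)$. We also construct traps that hold on finite samples for unlimited iterations. For one-parameter least squares, the finite-sample limit lies strictly between 0.239… and 1/4.

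## 1. Introduction

Self-paced learning [2] alternates between fitting a model and down-weighting the samples on which it has a large loss. Meng, Zhao and Jiang [1] showed that this alternation is a majorization minimization (MM) algorithm for a latent objective resembling a non-convex regularized penalty (NCRP). They used this to explain the robustness of SPL, and argued that *loss priors* on the weights help it avoid bad local minima.

This explanation is qualitative. It leaves the user free to choose a regularizer, a pace and a prior, without saying what those choices can achieve. The global minimizer of a capped loss tolerates any corrupted fraction below one half, so one might hope that well-designed SPL does too. We show that it does not.

First, we find the exact worst-case error of the best population SPL scheme, at every noise level (Theorem 1). The lower bound holds even if the regularizers and ages are chosen with knowledge of the true model.

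Second, we measure the value of loss priors. For outliers in blocks of size $m$, tying the weights within each block is optimal, and the breakdown point is $\frac12-\frac{1+o(1)}{2\sqrt{\pi m}}$.

Third, we show that the failure persists on finite samples, simultaneously for all runs of any length (Theorem 2). For least squares this requires somewhat more corruption, and we prove that in one dimension some increase is unavoidable (Theorem 3).

Section 2 reviews earlier work. Sections 3 and 4 give the population and finite-sample results, and Section 5 concludes. The proofs are in the appendices.

## 2. Related Work

**Self-paced learning.** SPL minimizes $\sum_i\big(v_i\ell_i(w)+f(v_i,\lambda)\big)$ alternately in $w$ and $v\in[0,1]^n$. Here $f$ is the SP-regularizer and $\lambda$ is the age. The optimal weight $v^*(\ell,\lambda)$ is nonincreasing in $\ell$. By [1, Theorem 1], the latent loss $F_\lambda(\ell)=\int_0^\ell v^*(l,\lambda)\,dl$ satisfies
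$$F_\lambda(\ell)\le F_\lambda(\ell')+v^*(\ell',\lambda)(\ell-\ell').\tag{1}$$
Later work proves that cluster points are critical [3], derives latent objectives under priors [4], and tracks solutions as the age changes [5]. It does not bound the distance to the true model.

**Regression with corrupted labels.** Consider noiseless data with Gaussian features and sufficiently many samples per dimension. Least absolute deviations (LAD) recovers the model with high probability when the adversarial fraction is below $2(1-\Phi(\sqrt{2\ln2}))\approx0.239$, and can fail above it [6, 7]. Global minimizers of non-convex losses tolerate more [7, 8, 9]. Particular reweighting algorithms have recovery guarantees at smaller fractions [10, 11, 12]. Our optimal scheme is a block version of the Huber reweighting in [11]. The main contribution here is the lower bound for the whole family of reweighting algorithms, including the non-convex ones.

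**Minimax bias.** Theorem 1 follows the tradition of Huber's theorem on the median [13] and its regression analogues [14]. A single label noise that defeats all convex classification losses appears in [15]. Our construction makes $E[x\mid y]$ vanish, which is the well-known blind spot of inverse regression [16]. Corrupting the samples with the largest projections is taken from [6, 7], as is the corruption used in Theorem 2(a).

## 3. SPL Robustness Revisit

### 3.1 Corruption Model and Self-paced Schemes

Data come in blocks $(X,y)$ of $m$ samples, and $m=1$ is the ordinary setting. The matrix $X\in\mathbb R^{m\times d}$ has independent standard normal entries and rows $x_j^\top$. Fix $\varepsilon\in(0,\frac12)$ and $\sigma\ge0$. Given $X$, with probability $1-q(X)$ the block is *clean*:
$$y=Xw^*+\sigma\xi,\qquad \xi\sim N(0,I_m).$$
Otherwise $y$ has an arbitrary law, which may depend on $X$. Let $\mathcal P$ be the class of these distributions with $E\,q(X)\le\varepsilon$ and all moments finite.

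A *base loss* is an even convex function $L$ of polynomial growth, with $L(t)>L(0)=0$ for $t\ne0$. Write $\ell_j(w)=L(y_j-x_j^\top w)$.

**Definition 1.** A *population scheme* starts at a minimizer $w^0$ of $E\sum_j\ell_j(w)$. At step $k$ it chooses weights $v_1,\dots,v_m\in[0,1]$ as measurable functions of the losses $\{\ell_j(w^i):j\le m,\ i\le k\}$. Then $w^{k+1}$ is the minimizer of $E\sum_jv_j\ell_j(w)$ nearest to $w^k$.

The weight functions may be chosen with knowledge of the distribution and of $w^*$. The definition therefore covers every SP-regularizer, every rule for raising or lowering the age, and every loss prior within a block.

### 3.2 The Exact Worst-case Error

Let $S\sim\chi_m$, and define $\tau$ by $\Pr(S>\tau)=\varepsilon$. For $t>0$ put $\psi(t)=\frac{d}{dt}E\|te_1+\sigma\xi\|$. This equals 1 if $\sigma=0$, and otherwise increases strictly from 0 to 1. Define
$$A(R)=E[S\psi(RS);S\le\tau],\qquad C=E[S;S>\tau],\qquad B=\sup\{R>0:A(R)<C\},$$
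with $\sup\emptyset=0$. Finally, let
$$\varepsilon_m=\Pr\big(\chi_m^2>\operatorname{med}\chi_{m+1}^2\big).$$
Size-biasing $\chi_m$ gives $\chi_{m+1}$, so $E[S;S\le\tau]=C$ exactly when $\varepsilon=\varepsilon_m$. Hence $B=\infty$ for $\varepsilon>\varepsilon_m$. For $\varepsilon<\varepsilon_m$, $B$ is finite and $A(R)>C$ for all $R>B$.

**Theorem 1.** *Fix $m,d,\sigma,\varepsilon$ and $w^*$.*

*(i) For every $R\in(0,B)$ there is a distribution in $\mathcal P$ on which every population scheme, with every base loss, has $w^k=w^*+Re_1$ for all $k$.*

*(ii) Let $\varepsilon<\varepsilon_m$ and $R>B$. Use the squared loss, the regularizer $f(v,\lambda)=\lambda/v$ and the prior $v_1=\dots=v_m$. For a sufficiently small fixed age, depending only on $m,\sigma,\varepsilon,R$, every distribution in $\mathcal P$ gives $\|w^k-w^*\|<R$ for all large $k$.*

Thus the best worst-case error is $B$, and the best breakdown point is $\varepsilon_m$.

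The idea of (i) is that SPL distinguishes samples only through their losses. The adversary gives the outliers the same range of losses as the clean samples, so that their pulls on $w$ cancel at each loss level separately. This costs no more than cancelling the total pull for the single loss $\|y-Xw\|$.

### 3.3 Relationship with NCRP

The regularizer in (ii) is a limiting case of the mixture regularizer in [1]. Its latent objective is Huber's loss, which is convex in $w$. So the hard, linear, mixture, LOG and EXP regularizers gain nothing from non-convexity in this worst case. For $m=1$, $\sigma>0$ and $\varepsilon,R\to0$, we have $A(R)\sim\sqrt{2/\pi}\,R/\sigma$ and $C\sim\varepsilon\sqrt{2\ln(1/\varepsilon)}$. The common limit on accuracy is therefore
$$B\sim\sigma\varepsilon\sqrt{\pi\ln(1/\varepsilon)}.$$

The failure belongs to the algorithm, since its objective can remain sound. For $m=1$ and $\sigma=0$, the hard latent objective $E\min\{(y-x^\top w)^2,\lambda\}$ is at most $\varepsilon\lambda$ at $w^*$. At distance $\Delta$ from $w^*$ it is at least $\lambda(1-\varepsilon-\sqrt\lambda/\Delta)$. Its global minimizers thus lie within $\sqrt\lambda/(1-2\varepsilon)$ of $w^*$, for every $\varepsilon<\frac12$.

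### 3.4 Loss Priors Revisit

Tying the weights of a block is the strongest form of the smoothness prior in [1]. By Theorem 1, no other prior within blocks does better.

| Block size $m$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| Breakdown point $\varepsilon_m$ | 0.24 | 0.31 | 0.36 | 0.41 |

Let $M=\operatorname{med}\chi^2_{m+1}$, and let $N$ be an independent standard normal variable. The local limit theorem gives
$$\tfrac12-\varepsilon_m=\Pr(M-N^2<\chi_m^2\le M)=\frac{1+o(1)}{2\sqrt{\pi m}}.$$

The theorem also limits the group-partial-order prior of [1]. Suppose each block carries one of finitely many group labels, independent of $X$ and $\xi$. Let each group have its own corruption rate, and allow the weights to depend on the group. The best worst-case error is then $B$ evaluated at the smallest rate. For the lower bound, apply the construction of (i) within each group, noting that $B$ is nondecreasing in $\varepsilon$. For the upper bound, use only the cleanest group.

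## 4. Finite-sample Revisit

The fixed point in Theorem 1 can be unstable. On a finite sample, a long run might amplify sampling error and escape. We therefore need regions that no update can leave.

**Definition 2.** Given $n$ blocks, an *easy-first step* from $w$ chooses a nonincreasing $V:[0,\infty)\to[0,1]$ and gives block $i$ the weight $V(\|y_i-X_iw\|)$. It then moves to the minimizer of the weighted loss nearest to $w$. A *run* starts at an unweighted fit and makes any sequence of such steps.

For $m=1$, this covers every SP-regularizer with every sequence of ages. A step may select arbitrarily few samples.

**Theorem 2.** *Fix $w^*$ and $R>0$. In each case below there is a distribution in $\mathcal P$ such that, with probability tending to one as $n\to\infty$, the conclusion holds for all runs and all $k$.*

*(a) Absolute loss, $m=1$, any $d$ and $\sigma$, and $R<B$. Then $w^k=w^*+Re_1$.*

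*(b) Squared loss, $m=d=1$, $\sigma=0$ and $\varepsilon\ge0.249$. Then $w^k-w^*\in[R,2R]$.*

*(c) Squared loss, $d=1$, $\sigma=0$, $m$ sufficiently large and $\varepsilon\ge\varepsilon_m+e^{-c_1m}$, where $c_1>0$ is an absolute constant. Then $w^k-w^*\in[R,2R]$.*

*(d) Squared loss, $m=1$, any $d$, $\sigma=0$ and $\varepsilon\ge0.318$. Then $\|w^k-w^*-Re_1\|\le R/\ln n$.*

Each trap contains $w^*+Re_1$. The theorem therefore also applies to any start $w^0$ prescribed in advance, by taking $w^*=w^0-Re_1$.

For the absolute loss, (a) matches the LAD threshold exactly. For the squared loss, the constant in (b) cannot be lowered to $\varepsilon_1$.

**Theorem 3.** *Take the squared loss, $m=d=1$ and $\sigma=0$. There is an $\varepsilon'>\varepsilon_1$ such that the following holds with probability tending to one over the features. However at most $\varepsilon'n$ labels are replaced, there are runs that come arbitrarily close to $w^*$.*

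Such a run first uses narrow weights to move away from the truth. There the outliers with the largest features have large losses, and wider weights discard them. Theorem 3 is an existence statement: the run may change its regularizer and lower its age.

## 5. Conclusion

For Gaussian regression with feature-dependent label corruption, the best population SPL scheme is exactly as robust as minimizing the sum of residual norms. Loss priors raise this limit by an explicit amount. On finite samples, choosing the regularizers and ages with hindsight does beat LAD for one-parameter least squares, but by at most one percentage point.

We have not determined the exact finite-sample constant for least squares, or whether it depends on $d$. The lower bounds do not cover weights that inspect the features directly, or starts supplied by another robust estimator.

## Appendix A: Proof of Theorem 1

**Part (i).** Translate so that $w^*=-Re_1$. Let $z$ be the first column of $X$, and let $S=\|z\|$. Keep a block clean exactly when $S\le\tau$. For the clean label $y=-Rz+\sigma\xi$ and Borel sets $I\subset(0,\infty)$, define
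$$\nu(I)=E\big[-\langle z,y/\|y\|\rangle;\ S\le\tau,\ \|y\|\in I\big].\tag{2}$$
Its total mass is $A=A(R)\in(0,C)$.

The measure $\nu$ is nonnegative. This is clear for $\sigma=0$. For $\sigma>0$, the clean density of $(z,y)$ is proportional to
$$\exp\Big(-\frac{\|z\|^2}{2}-\frac{\|y+Rz\|^2}{2\sigma^2}\Big)\mathbf 1\{\|z\|\le\tau\}.$$
Of the two points $\pm z$, this is larger at the one having negative inner product with $y$.

Now label the blocks with $S>\tau$. With probability $A/C$, set $y=T_0z/S$, where $T_0\sim\nu/A$ is independent. Otherwise set $y=0$. The resulting distribution belongs to $\mathcal P$.

The law of $(z,y)$ is invariant under simultaneous orthogonal transformations. Hence $E[z\mid y]$ vanishes at $y=0$, and elsewhere has the form $\beta(\|y\|)\,y/\|y\|$. For every $I$,
$$E\big[\beta(\|y\|);\|y\|\in I\big]=-\nu(I)+C\cdot\frac AC\cdot\frac{\nu(I)}A=0.$$
So $\beta=0$ almost surely. The other columns of $X$ are independent of $(z,y)$, which gives $E[X\mid y]=0$.

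For weights that are functions of $y$, conditional Jensen's inequality now yields
$$E[v_jL(y_j-x_j^\top w)]\ge E[v_jL(y_j)].$$
For unit weights and $w\ne0$ the inequality is strict, because $\Pr(y=0)>0$ and $x_j^\top w\ne0$ almost surely. Thus $w^0=0$. If $w^0=\dots=w^k=0$, the next weights are functions of $y$, so $w^{k+1}=0$.

**Part (ii).** Put $\gamma=\sqrt{m\lambda}$ and $r=y-Xw$. The common weight is $v=\min(1,\gamma/\|r\|)$. The latent objective is $G(w)=E\,h(\|r\|)$, where $h(t)=t^2$ for $t\le\gamma$ and $h(t)=2\gamma t-\gamma^2$ otherwise. It is convex, differentiable and nonnegative.

The MM surrogate given by (1) has Hessian $2E[vX^\top X]\preceq2mI$, and has the same value and gradient as $G$ at $w^k$. Therefore
$$G(w^k)-G(w^{k+1})\ge\|\nabla G(w^k)\|^2/(4m),$$
and $\nabla G(w^k)\to0$.

Let $u$ be a unit vector, and put $z=Xu$ and $S=\|z\|$. At $w=w^*+Ru$,
$$\frac{\langle\nabla G,u\rangle}{2\gamma}=E\frac{-\langle z,r\rangle}{\max(\|r\|,\gamma)}\ge E\big[(1-q)S\psi(RS)-qS\big]-E\big[S;\|Rz+\sigma\xi\|<\gamma\big].$$
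The function $s(1+\psi(Rs))$ is nonnegative and increasing. The first term on the right is therefore smallest for $q=\mathbf 1\{S>\tau\}$, where it equals $A(R)-C>0$. The last expectation tends to zero with $\gamma$.

For small $\gamma$, the radial derivative is thus uniformly positive on the sphere $\|w-w^*\|=R$. By convexity, $\|\nabla G\|$ is bounded away from zero on and outside this sphere. The iterates eventually stay inside it. ∎

## Appendix B: Proof of Theorem 2

Translate so that $w^*=-Re_1$, and in (b)–(d) rescale so that $R=1$. Keep the notation $z,S$ from the proof of Theorem 1(i). Let $\varphi$ be the density of $S$, and let $E_n$ denote the sample average. We use two facts.

* Every easy-first weight vector is a nonnegative combination of the selections $\mathbf 1\{\|y-Xw\|\le c\}$. The unweighted fit corresponds to $c=\infty$.
* These selections form a VC class. The standard maximal inequality [17, §§2.6, 2.14] gives, for each square-integrable $g$,
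$$\sup_{w,c}\big|(E_n-E)[g;\|y-Xw\|\le c]\big|=O_P(n^{-1/2}).\tag{3}$$

### Part (a)

Set $y=0$ when $S>\tau$, and keep the other samples clean. Select the samples with $|y|\le c$. At $w=0$, their mean absolute loss has directional derivative
$$E_n[|x^\top u|;y=0]-E_n[\operatorname{sign}(y)\,x^\top u;|y|\le c].$$
By (3) and the uniform law of large numbers, this converges to
$$E[|x^\top u|;S>\tau]+u_1\nu((0,c]),$$
uniformly in $c$ and in unit vectors $u$. Here $\nu$ is the measure (2).

By Jensen's inequality the first term is at least $|u_1|C$. The limit is therefore at least $(1-A(R)/C)\,E[|x^\top u|;S>\tau]$, which is uniformly positive. So 0 is the unique minimizer for every $c$, including $c=\infty$. It minimizes every nonnegative combination as well.

### A common construction for (b) and (c)

Here $d=1$, and $0<\eta<\tau$ are parameters to be chosen. Put $A=E[S;S\le\tau]$ and $C=E[S;S>\tau]$. Let $T_0$ be independent, with density $t\varphi(t)/A$ on $(0,\tau)$. Set
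$$y=\begin{cases}0,&S<\eta,\\-z\quad\text{(clean)},&\eta\le S\le\tau,\\T_0z/S,&S>\tau.\end{cases}$$

Let $T$ and $Z$ be independent, with densities proportional to $t^2\varphi(t)$ on $(0,\tau)$ and to $t\varphi(t)$ on $(\tau,\infty)$, respectively. Define
$$\Pi(a,b)=\Pr\big(|T-aZ|\le(1+a)b\big).$$
For a current iterate $a\in[0,1]$, direct integration gives
$$E\big[\langle z,y\rangle;\|y-az\|\le(1+a)b\big]=E[S^2;S\le\tau]\Big(\frac CA\,\Pi(a,b)-\Pr(\eta\le T\le b)\Big).\tag{4}$$

It suffices to show that (4) is positive on $[0,1]\times[\eta,\tau]$. Indeed, continuity and monotonicity in $b\ge\tau$ then bound it away from zero for all $b\ge\eta$. By (3), its sample version is positive there. For $b<\eta$ no clean block is selected, so the sample version is nonnegative. Finally, $\langle z,y\rangle\le S^2$ for every block. Every update $\sum v_i\langle z_i,y_i\rangle/\sum v_iS_i^2$ therefore lies in $[0,1]$, as does the unweighted fit. If all weights vanish, the iterate does not move.

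### Part (b)

Take $\tau^2=4/3$ and $\eta=10^{-4}$. The corruption probability is below $0.2484$, and $A/C=e^{2/3}-1<0.948$.

Divide $T,Z,b$ by $\tau$. Then $T$ has the increasing density $c_0t^2e^{-2t^2/3}$ on $(0,1)$. Write $Q$ for its convex distribution function. Jensen's inequality gives $c_0\le3e^{2/5}$, so $Q(\frac12)\le c_0/24<0.19$. The tail of $Z$ is $J(s)=e^{-2(s^2-1)/3}$, which is convex for $s\ge1$.

We prove that $\Pi(a,b)\ge0.948\,Q(b)$ for all $a\in[0,1]$ and $b\in(0,1]$. This makes (4) positive.

*Case 1: $a\le3/7$.* If $Z\le7/3$, then $aZ\in[0,1]$. The interval $[aZ-b,aZ+b]\cap[0,1]$ then has length at least $b$, and hence $T$-probability at least $Q(b)$. Thus
$$\Pi\ge(1-e^{-80/27})\,Q(b)>0.948\,Q(b).$$

*Case 2: $a\ge3/7$ and $b\le1/2$.* The conditions $Z\le1+b$ and $|T-a|\le b$ imply $|T-aZ|\le(1+a)b$. The first has probability at least $b$, since $1-J(1+b)$ is concave and $1-J(3/2)>1/2$. The set $[a-b,a+b]\cap[3/7,1]$ has length at least $b$, and on it the density of $T$ exceeds $0.16\,c_0$. Since $Q(b)\le c_0b^3/3\le c_0b^2/6$,
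$$\Pi\ge0.16\,c_0b^2\ge0.96\,Q(b).$$

*Case 3: $a\ge3/7$ and $b\ge1/2$.* We always have $T-aZ\le4/7<(1+a)b$. If $Z\le T+2b$, then also $aZ-T\le2ab\le(1+a)b$. Hence $1-\Pi\le\Pr(Z>T+2b)$. Splitting at $T=\frac12$ gives
$$1-\Pi+0.948\,Q(b)\le0.19\,J(2b)+0.81\,J(2b+\tfrac12)+0.948\,Q(b).$$
The right side is convex in $b$. It is below $0.73$ at $b=\frac12$, and at $b=1$ it equals $0.19e^{-2}+0.81e^{-7/2}+0.948<0.999$. So it is below 1 throughout, as required.

### Part (c)

Let $\delta=\Pr(\chi_{m+1}>1.4\sqrt m)=e^{-\Omega(m)}$. Choose $\tau$ with $\Pr(\chi_{m+1}\le\tau)=(1-\delta)/2$, and put $\eta=0.6\tau$. Since $\tau\sim\sqrt m$, for large $m$ we have
$$\frac CA\Pr(Z\le1.5\tau)=\frac{\Pr(\tau<\chi_{m+1}\le1.5\tau)}{\Pr(\chi_{m+1}\le\tau)}\ge1.$$
If $Z\le3T$, then $|T-aZ|\le(1+a)T$. It follows that $(C/A)\Pi(a,b)\ge\Pr(\tau/2\le T\le b)$, so (4) is positive for $b\ge\eta$. By size-biasing, the corruption probability is at most
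$$\varepsilon_m+\frac{\delta\,ES}{2\tau}+\Pr(S<0.6\tau)=\varepsilon_m+e^{-\Omega(m)}.$$

### Part (d)

Here $\varphi(t)=\sqrt{2/\pi}\,e^{-t^2/2}$. Put $\eta=10^{-4}$ and $\theta=2\varphi(1)<0.97$. For $t\in[\eta,1]$, define $Z=Z(t)\ge1$ by
$$\varphi(Z)+\varphi(t)=2\varphi(1).$$
This is possible because $\varphi(0)<2\varphi(1)$.

Keep the samples with $\eta\le|z|\le1$ clean. Give a sample with $|z|=Z(t)>1$ the label $t\operatorname{sign}(z)$, and give all remaining samples the label 0. The corruption probability is $\Pr(|z|>1)+\Pr(|z|<\eta)<0.318$.

**Conditional moments.** Differentiating the definition of $Z$ gives $Z\varphi(Z)|Z'|=t\varphi(t)$. So $|y|$ has density $p(t)=\varphi(t)(1+t/Z)$ on $[\eta,1]$.

Put $\tilde x=\operatorname{sign}(y)x$. Given $|y|=t$, its first coordinate is $-t$ or $Z$, with probabilities in the ratio $Z:t$. This coordinate has mean 0 and variance $tZ$. The other coordinates are independent standard normals.

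The definition of $Z$ also reads $\int_t^1s\varphi(s)\,ds=\int_1^Zs\varphi(s)\,ds$. Since $s\varphi(s)\le\varphi(1)$, we get both $\varphi(t)\le(2-t)\varphi(1)$ and $\varphi(t)\le Z\varphi(1)$. Together these give $p\le\theta$. Moreover, $(1+s)\varphi(1+s)\ge(1-s)\varphi(1-s)$ on $[0,1]$, so $Z\le2-t$ and $tZ\le1$. In summary, for $t\in[\eta,1]$,
$$p(t)\le\theta,\qquad E\big[\tilde x\,\big|\,|y|=t\big]=0,\qquad E\big[\tilde x\tilde x^\top\,\big|\,|y|=t\big]\preceq I.\tag{5}$$

**Population contraction.** Let $\bar c=\min(c,1)$, and define
$$H_c(w)=E[xx^\top;|y-x^\top w|\le c],\qquad g_c(w)=E[xy;|y-x^\top w|\le c].$$
We claim that as $w\to0$, uniformly in $c\ge\eta/2$,
$$\lambda_{\min}(H_c(w))\ge\theta\bar c+1-\theta-o(1),\qquad\|g_c(w)\|\le(\theta\bar c+o(1))\|w\|.\tag{6}$$

By (5), $H_c(0)=I-E[xx^\top;|y|>c]\succeq(1-\theta(1-\bar c))I$. The selections at $w$ and at 0 differ only when $\big||y|-c\big|\le\|x\|\|w\|$. The probability of this event tends to zero uniformly in $c\ge\eta/2$, which proves the first bound.

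For the second bound, the event $\|x\|\|w\|\ge\eta$ contributes $o(\|w\|)$. Since $g_c(0)=0$,
$$g_c(w)=E\Big[|y|\,\tilde x\,\big(\mathbf 1\{|y|\le c+\tilde x^\top w\}-\mathbf 1\{|y|\le c\}\big)\Big]+o(\|w\|).$$
By compactness it suffices to consider sequences with $w_k\to0$, $w_k/\|w_k\|\to\omega$, $c_k\to c\in[\eta/2,\infty]$, and unit vectors $u_k\to u$. Substitute $|y|=c_k+s\|w_k\|$. The indicators differ only for $s$ between 0 and $\tilde x^\top w_k/\|w_k\|$.

The two conditional atoms and their probabilities are continuous in $t$. For $c\in[\eta,1]$, dominated convergence, Cauchy–Schwarz and (5) therefore give
$$\limsup_k\frac{|u_k^\top g_{c_k}(w_k)|}{\|w_k\|}\le\theta\bar c\;E\big[|u^\top\tilde x|\,|\omega^\top\tilde x|\,\big|\,|y|=c\big]\le\theta\bar c.$$
For other $c$ the limit is zero. This proves (6).

**The sample trap.** Put $\rho=1/\ln n$, and denote sample versions by hats. With probability tending to one,
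$$\|\hat g_c(w)\|\le\rho\,\lambda_{\min}(\hat H_c(w))\quad\text{for all }\|w\|\le\rho\text{ and all }c.\tag{7}$$
For $c\ge\eta/2$ this follows from (3), (6) and $\theta<1$. For $c<\eta/2$, note that $\rho\max_i\|x_i\|\to0$ in probability. Only zero labels are then selected, so $\hat g_c=0$.

The norm is subadditive and $\lambda_{\min}$ is superadditive. Hence (7) passes to the normal equations $\hat Hw^+=\hat g$ of any easy-first step. If $\hat H$ is invertible, then $\|w^+\|\le\rho$. Otherwise $\hat g=0$, and $w^+$ is the orthogonal projection of $w$ onto $\ker\hat H$. So the ball of radius $\rho$ is invariant. Taking $c=\infty$ shows that it contains the start. ∎

## Appendix C: Proof of Theorem 3

With probability tending to one, the features have three properties:

* their empirical distribution function is within $n^{-1/4}$ of $\Phi$;
* $E_nx^4\le4$;
* no nonempty signed sum of distinct features vanishes.

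Suppose the theorem is false. Then there is a sequence of data sets with these properties, with $n\to\infty$ and corrupted fraction at most $\varepsilon_1+o(1)$, such that the closure $K_n$ of the points visited by runs omits $w^*$.

Apply an affine change of the parameter, and the corresponding change of labels, so that
$$w^*=-1,\qquad 0\in K_n,\qquad K_n\cap(-2,0)=\emptyset.\tag{8}$$
Flip signs of samples so that each feature $z$ is positive. Along a subsequence, the empirical laws of $(z,y)$ converge weakly on $[0,\infty)\times[-\infty,\infty]$. Write $E$ and $\Pr$ for the limit law. Under it $z$ is half-normal, and $\Pr(y=-z)\ge1-\varepsilon_1$.

Call $V$ *admissible* if it is even, $C^1$, compactly supported and nonincreasing on $[0,\infty)$, with $V(0)=1$. Its update map is
$$M_{n,V}(a)=\frac{E_n[zyV(y-az)]}{E_n[z^2V(y-az)]}.$$
Where the denominator is positive, this map is continuous and sends $K_n$ into $K_n$. For bounded $a$, both integrands and their derivatives in $a$ are continuous and $O(1+z^3)$. By the fourth-moment bound, $M_{n,V}$ converges locally in $C^1$ to its limit version $M_V$, wherever the limit denominator is positive.

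**Step 1: $E[zyV(y)]\ge0$ for every admissible $V$.** Fix an admissible $V_0$ that equals 1 on $[-2,2]$ and vanishes outside $[-2.1,2.1]$. Consider $E[z(y+2z)V_0(y)]$.

Since $\Pr(y=-z,\ z\le2)>0.71>\Pr(z\le1)$, the event $y=-z$ contributes at least $E[z^2;z\le1]>0.19$. Since $z(y+2z)\ge-y^2/8$, its complement contributes at least $-0.24\cdot2.1^2/8>-0.14$. Thus $M_{V_0}(0)>-2$, and (8) forces $M_{n,V_0}(0)\ge0$ for large $n$.

If $E[zyV(y)]<0$, then for large $n$ some convex combination of $V_0$ and $V$ would map 0 into $(-2,0)$. This contradicts (8).

**Step 2: the limit law cancels exactly.** Approximating indicators gives $N(c):=E[zy;|y|\le c]\ge0$ for all $c>0$. By Fubini's theorem and the definition of $\varepsilon_1$,
$$0\le\int_0^\infty\frac{N(c)}{c^2}\,dc=E[z\operatorname{sign}(y);0<|y|<\infty]\le E[z;y\ne-z]-E[z;y=-z]\le0.$$
Equality holds throughout. Therefore $N\equiv0$. Also, up to null sets, $\{y\ne-z\}=\{z>\tau\}$ with $\tau=\sqrt{2\ln2}$, and on this event $0<y<\infty$.

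From $N\equiv0$ we get $E[z;y\in I]=E[z;-y\in I]$ for Borel sets $I\subset(0,\infty)$. Consequently $|y|\le\tau$ almost surely, $E[zy]=0$, and $E[z;|y|\le c]\le c^2$.

**Step 3: some weight function repels from 0.** Let $D(c)=E[z^2V_0(y/c)]>0$. Hölder's inequality gives
$$D(c)\le E[z;|y|\le2.1c]^{2/3}\,(Ez^4)^{1/3}=O(c^{4/3}).$$
Thus $D(c)/c$ cannot be nonincreasing, and $cD'(c)>D(c)$ for some $c$. For $V=V_0(\cdot/c)$, we have $M_V(0)=0$ and $M_V'(0)=cD'(c)/D(c)>1$. So there are $\rho\in(0,1)$ and $\delta>0$ such that, for large $n$,
$$M_{n,V}'\ge1+\delta\quad\text{and}\quad|M_{n,V}|\le1\quad\text{on }[-\rho,\rho].$$

Let $t$ be the smallest nonzero $|y_i|$. Choose an admissible $W$ that equals 1 on $[-t,t]$ and vanishes at every larger $|y_i|$. No signed sum of features vanishes, so $E_n[zyW(y)]\ne0$. Since $M_{n,V}(0)\to0$, for large $n$ and a suitable small $s>0$ the weight function $(1-s)V+sW$ maps 0 to a nonzero point of $K_n\cap[-\rho,\rho]$.

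Iterate $M_{n,V}$ from this point and from 0. The two orbits separate geometrically until one leaves $[-\rho,\rho]$. By (8) it lands at some $a_n\in K_n\cap(\rho,1]$. Pass to a subsequence with $a_n\to a\in[\rho,1]$.

**Step 4: wider weights enter the gap.** Take an admissible $U$ that equals 1 on $[-2\tau,2\tau]$. Under the limit law, at $a$ it gives full weight to every sample with $y=-z$. All other samples have $zy>0$, and those with large $z$ receive weight zero. Hence
$$E[zyU(y-az)]<E[zy]=0.$$
Since $y\ge-z$ almost surely, $M_U(a)\in[-1,0)$. So $M_{n,U}(a_n)\in K_n\cap(-2,0)$ for large $n$, which contradicts (8). ∎
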